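# On the Worst-Case Decode-Forward Rate of the Half-Duplex Multiple-Relay Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much decode-forward (DF) rate a phase-fading multiple-relay channel can lose when its relays are half-duplex and follow the best fixed schedule. Let the full-duplex DF rate be $\log(1+S)$. Under per-symbol power constraints, the infimum of the half-duplex DF rate over all link gains and all numbers of relays is exactly

$$\max_{0\le p\le 1}\min\{p\log(1+S),\ (1-p)\log(1+pS)\}.$$

This approaches a quarter of the full-duplex rate at low signal-to-noise ratio (SNR), and half of it minus a quarter of a bit at high SNR. We obtain the corresponding formula for every peak-to-average power ratio. A greedy schedule with at most $D-1$ states achieves the formula on every $D$-node channel. Conversely, we construct channels on which optimizing the schedule, the powers, the relay subset and the decoding order gains arbitrarily little over it. For feed-forward channels in which every node must decode, the same formula gives the worst-case fixed-schedule capacity.

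**Index Terms.** Decode-forward, full duplex, half duplex, multiple-relay channel, phase fading, scheduling.

## I. Introduction

This paper concerns the cost of the half-duplex constraint in the multiple-relay channel (MRC). Ong, Motani and Johnson [1] expressed the DF rate of the phase-fading half-duplex MRC as a maximin problem over the time fractions of $2^{D-2}$ transmit/listen states, and gave algorithms to solve it. On line networks, they found that even the optimal schedule leaves the rate well below the full-duplex DF rate.

We ask how much of the full-duplex rate optimal scheduling can guarantee. A single relay suggests the answer one half, but larger networks have a second source of loss. A relay may collect its signal from many weak transmitters, of which only a fraction are active at any time. It then loses received power as well as listening time. We show that the worst case at every SNR is determined by two kinds of receivers: those that hear one transmitter, and those that hear very many.

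Our results, all for phase fading and fixed schedules, are the following.

1. For every full-duplex DF rate $\log(1+S)$ and every peak-to-average power ratio $\beta\in[1,\infty]$, we find the exact infimum $\Phi_\beta(S)$ of the half-duplex DF rate over networks of all sizes (Theorems 1 and 2). For a fixed decoding order, collinear networks in the path-loss model of [1], with unequal powers and noise levels, approach it.
2. We give a greedy algorithm that achieves $\Phi_\beta(S)$ with at most $D-1$ states. After a scalar optimization, it uses $O(D^3)$ arithmetic operations.
3. For general link gains, the infimum is unchanged when the relay subset and the decoding order are also optimized (Theorem 3).
4. For feed-forward channels in which all nodes must decode, $\Phi_\beta(S)$ is the worst-case capacity (Theorem 4).
5. The supremum of the ratio of the full-duplex to the half-duplex DF rate is $4/\min\{\beta,2\}$ (Corollary 2). So the rule that full duplex at most doubles the DF rate holds for all networks if and only if $\beta\ge2$.

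### A. Related Work

The full-duplex DF rate is due to Xie and Kumar [2], and Kramer, Gastpar and Gupta [3] studied it under phase fading. Half-duplex versions were derived in [1] and by Rost and Fettweis [4]. Both works compare the two modes on particular topologies.

The closest worst-case comparison that we know is by Haddad, Özgür and Telatar [5]. They constructed a relay network in which full duplex triples the capacity, and proved that the factor is at most four for networks of independent point-to-point channels. Their results concern single-destination capacity. Ours concern the DF rate and the capacity when all nodes decode, and for these the upper and lower bounds meet at every SNR.

Other comparisons hold up to additive gaps and for special topologies. The formula of Ezzeldin et al. [6] implies that a line network retains at least half of its approximate full-duplex capacity. Cardone, Fragouli and Tuninetti [7] found the fraction retained by small subnetworks of a diamond network. Cardone, Tuninetti and Knopp [8] proved that $D-1$ states suffice for the approximate capacity.

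For $\beta=1$ and $S\to0$, the rates become linear in the gains, and the scheduling problem is dual to a maximum directed cut problem in a weighted acyclic digraph. The constant $1/4$ for that problem is known from Alon et al. [9]; see Ai et al. [10] for the weighted case. Our relay chain resembles the banded digraphs in [10]. With duty cycle $1/2$, our algorithm reduces to a form of the greedy majority 2-colouring of an acyclic digraph (see [11]). The new work lies in the nonlinear problem at finite SNR, in power control, and in relay selection.

## II. Channel Model

### A. Phase-Fading MRC

Node $1$ is the source, node $D$ is the destination, and the other nodes are strictly causal relays. A listening node $k$ receives

$$Y_k=\sum_{i\ne k}\sqrt{\lambda_{i,k}}\,e^{j\theta(i,k)}X_i+Z_k .$$

The noise $Z_k$ is circularly symmetric Gaussian with variance $N_k$. The phases are uniform and known only to their receivers. All noises and phases are independent across nodes, links and time.

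A half-duplex relay sends zero while it listens and receives nothing while it transmits. Its mode in each channel use is fixed in advance.

The time average of $E|X_i[t]|^2$ is at most $P_i$, and $E|X_i[t]|^2\le\beta P_i$ for each $t$. The case $\beta=1$ is the per-symbol constraint of [1], and $\beta=\infty$ is a pure average power constraint.

Let $\gamma_{i,k}=\lambda_{i,k}P_i/N_k$. We allow arbitrary nonnegative gains unless we specify the *path-loss model* of [1], in which $\lambda_{i,k}=\kappa\max\{d_{i,k},1\}^{-\eta}$ for distances $d_{i,k}$. A channel is

- *feed-forward* if $\gamma_{i,k}=0$ whenever $i>k$;
- *$S$-regular* if it is feed-forward and $\sum_{i<k}\gamma_{i,k}=S$ for every $k\ge2$;
- *rSNR-degraded* [1] if $\gamma_{i,j}>\gamma_{i,k}$ whenever $i<j<k$.

Rates are in nats, and $\Gamma(x)=\ln(1+x)$.

### B. Schedules and DF Rates

**Definition 1.** A *schedule* is a finite probability space, whose points are called slots, together with random variables $L_i\in\{0,1\}$ and $u_i\ge0$ for each node $i$, such that

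$$u_i\le\beta,\qquad E u_i\le1,\qquad L_iu_i=0 .$$

Here $L_i=1$ means that node $i$ listens, and $u_iP_i$ is its transmit power. We set $L_1=0$ and $L_D=1$.

The reception rate of node $k$ and the half-duplex DF rate are

$$r_k=E\Big[L_k\,\Gamma\Big(\sum_{i<k}\gamma_{i,k}u_i\Big)\Big],\qquad R^{\rm h}=\sup_{\text{schedules}}\ \min_{2\le k\le D}r_k. \tag{1}$$

We use one result from [1]: every rate below $R^{\rm h}$ is achievable, with all nodes decoding the message. For $\beta=1$ it is optimal to take $u_i=1-L_i$, and this is [1, Theorem 4]. For $\beta>1$ it is [1, Theorem 3] with independent Gaussian inputs whose variances depend on the state. Slots with the same state can be merged without loss, by concavity.

In full duplex, all nodes listen all the time and constant powers are optimal. The DF rate is then [2], [3]

$$R^{\rm f}=\Gamma(S),\qquad S=\min_{2\le k\le D}\sum_{i<k}\gamma_{i,k}. \tag{2}$$

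We fix $S>0$ and write

$$M=\beta S,\qquad U_i=Su_i,\qquad V_k=\sum_{i<k}\gamma_{i,k}u_i .$$

Thus $U_i\le M$ and $EU_i\le S$. In an $S$-regular channel, $V_k$ is a convex combination of the $U_i$, so it obeys the same two bounds.

For $y>0$, the function $\tau\mapsto\tau\Gamma(y/\tau)$ is strictly increasing. Together with Jensen's inequality, this gives

$$E[I\,\Gamma(V)]\le\tau\,\Gamma\big(E[IV]/\tau\big) \tag{3}$$

for every $V\ge0$, every $\tau>0$ and every indicator $I$ with $EI\le\tau$.

### C. The Function $\Phi_\beta$

**Definition 2.**

$$\Phi_\beta(S)=\max_{\substack{0<p\le1,\ A>0\\ A\le\beta S,\ pA\le S}}\ \min\{p\,\Gamma(A),\ (1-p)\,\Gamma(pA)\}. \tag{4}$$

To interpret (4), suppose that every relay transmits at level $A$ for a fraction $p$ of the time. The first term is the most that a node can receive from one relay. The second is what a relay receives from many transmitters whose activity is spread evenly over time.

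We need a one-variable form of (4). For $y>0$, let $\pi(y)\in(0,1/2)$ be the unique root $p$ of

$$p\,\Gamma(y/p)=(1-p)\,\Gamma(y).$$

The root exists because the left side increases from $0$, the right side decreases, and the left side is larger at $p=1/2$. Define

$$\Lambda(y)=(1-\pi(y))\,\Gamma(y),\qquad F(y)=(1-y/M)\,\Gamma(y),$$

with $\Lambda(0)=0$ and $y/\infty=0$.

Differentiating twice shows that $F$ is strictly concave for $0\le y\le M$. Also, $\Lambda(y)=\max_p\min\{p\Gamma(y/p),(1-p)\Gamma(y)\}$. So $\Lambda$ is strictly increasing, $\Lambda\le\Gamma$, and $\Lambda(ty)\le t\Lambda(y)$ for $t\ge1$. In particular, $\Lambda$ is continuous.

For fixed $y=pA$, the best choice in (4) is $p=\max\{\pi(y),y/M\}$. Hence

$$\Phi_\beta(S)=\max_{0\le y\le S}\min\{F(y),\Lambda(y)\}, \tag{5}$$

and some optimal pair $(p,A)$ in (4) satisfies

$$0<p<1,\qquad p\,\Gamma(A)\ge(1-p)\,\Gamma(pA)=\Phi_\beta(S). \tag{6}$$

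## III. Upper Bound to the Worst-Case Rate

### A. A Chain of Relays

Fix $n\ge2$ and let $\epsilon=n^{-1/2}$. The *chain* consists of the source $v_0$ and relays $v_1,\dots,v_n$, with

$$\gamma_{v_0,v_k}=S(1-\epsilon)^{k-1},\qquad \gamma_{v_i,v_k}=S\epsilon(1-\epsilon)^{k-1-i}\quad(1\le i<k). \tag{7}$$

All other gains into $v_k$ are zero, so the gains into $v_k$ sum to $S$. When discussing the chain, we write $L_k,U_k,V_k$ for the variables of $v_k$. In every slot,

$$V_1=U_0,\qquad V_{k+1}=(1-\epsilon)V_k+\epsilon U_k. \tag{8}$$

We also use (8) to define $V_{n+1}$.

A relay would like to listen when its input is strong and transmit when it is weak. By (8), doing so makes the input of the next relay more even. We show that this limits the total benefit along the chain. The proof is a telescoping argument of the kind used in average-reward control, and it needs the following function.

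**Lemma 1.** For every $\bar y>0$, there are $\mu>0$ and a continuous decreasing function $\psi:[0,\infty)\to(0,\mu]$ such that

- (a) $\mu\Gamma(u)\le\Gamma(y)+u\psi(y)$ for all $u,y\ge0$;
- (b) $\Psi(y)=\Gamma(y)+y\psi(y)$ is concave on $[0,\infty)$;
- (c) $\Psi(\bar y)=(1+\mu)\Lambda(\bar y)$.

The proof is in Appendix A.

**Lemma 2.** Let $R>0$, and suppose that a schedule satisfies

$$E[L_k\Gamma(V_k)]\ge R,\qquad 1\le k\le n. \tag{9}$$

Then $R\le\max_{0\le y\le S}F(y)+2S/\sqrt n$. If in addition

$$E\,\Gamma(U_k)\ge R,\qquad 1\le k\le n, \tag{10}$$

then $R\le\Phi_\beta(S)+2S/\sqrt n$.

*Proof.* Let $\bar y=\frac1n\sum_{k=1}^nEV_{k+1}$. By (8) and (9), $0<\bar y\le S$ and $R\le\Gamma(S)\le S$. Since $V_{k+1}\ge(1-\epsilon)V_k$, concavity gives

$$E[L_k\Gamma(V_{k+1})]\ge(1-\epsilon)R. \tag{11}$$

Let $\varphi$ be continuous and nonincreasing. Then $(b-a)\varphi(b)\le\int_a^b\varphi$, whichever of $a$ and $b$ is larger. By (8), $U_k-V_{k+1}=\frac{1-\epsilon}{\epsilon}(V_{k+1}-V_k)$. So in every slot,

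$$\sum_{k=1}^n(U_k-V_{k+1})\,\varphi(V_{k+1})\le\frac{1-\epsilon}{\epsilon}\int_{V_1}^{V_{n+1}}\varphi(y)\,dy. \tag{12}$$

First take $\varphi=-\Gamma/M$, which is zero if $M=\infty$. Since $L_k\le1-U_k/M$,

$$L_k\Gamma(V_{k+1})\le F(V_{k+1})+(U_k-V_{k+1})\,\varphi(V_{k+1}).$$

The integral in (12) is at most $\int_0^{V_1}\Gamma(y)/M\,dy\le V_1$. Average over $k$, take expectations, and use (11) and the concavity of $F$. This gives

$$(1-\epsilon)R\le F(\bar y)+\frac{S}{\epsilon n}. \tag{13}$$

Since $\epsilon R+S/(\epsilon n)\le2S/\sqrt n$, the first claim follows.

Now assume (10), and take $\mu$ and $\psi$ from Lemma 1 for this $\bar y$. In every slot,

$$\begin{aligned}L_k\Gamma(V_{k+1})+\mu\Gamma(U_k)&\le\Gamma(V_{k+1})+U_k\psi(V_{k+1})\\&=\Psi(V_{k+1})+(U_k-V_{k+1})\,\psi(V_{k+1}).\end{aligned}$$

Indeed, if $L_k=1$, then $U_k=0$ and the inequality is an equality. If $L_k=0$, it is Lemma 1(a).

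For $\varphi=\psi$, the integral in (12) is at most $\mu V_{n+1}$. Averaging as before and using Lemma 1(b) and (c), we get

$$(1-\epsilon)R+\mu R\le(1+\mu)\Lambda(\bar y)+\frac{\mu S}{\epsilon n}.$$

Dividing by $1+\mu$ gives

$$(1-\epsilon)R\le\Lambda(\bar y)+\frac{S}{\epsilon n}. \tag{14}$$

The same $\bar y$ appears in (13) and (14), so the second claim follows from (5). ∎

### B. Channels That Approach $\Phi_\beta$

**Theorem 1.** Let $S>0$, $\beta\in[1,\infty]$ and $n\ge2$.

- (a) There is an $S$-regular channel with $2n+1$ nodes and $R^{\rm h}\le\Phi_\beta(S)+2S/\sqrt n$.
- (b) For every $\kappa>0$ and $\eta\ge2$, there are $2n+1$ collinear positions, powers and noise variances for which the path-loss model has $R^{\rm f}=\Gamma(S)$ and $R^{\rm h}\le\Phi_\beta(S)+3S/\sqrt n$.

*Proof.* (a) Append to the chain the *leaves* $\ell_1,\dots,\ell_n$, in this order, with $\ell_n$ as the destination. Leaf $\ell_k$ hears only $v_k$, with gain $S$. If all reception rates are at least $R>0$, the chain relays give (9) and the leaves give (10). Lemma 2 applies.

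(b) Keep the node order of (a). For large $\rho$, place $v_k$ at $\rho^k$ and $\ell_k$ at $\rho^k+1$. Give power $1$ to the source and the leaves, and power $\epsilon(1-\epsilon)^{-i}$ to $v_i$ for $i\ge1$. Choose each noise variance so that the gains from upstream nodes sum to $S$. Then $R^{\rm f}=\Gamma(S)$.

As $\rho\to\infty$, we have $d_{v_i,v_k}/\rho^k\to1$ for all $i<k$. Also $\sum_{i<k}P_{v_i}=(1-\epsilon)^{-(k-1)}$. So the upstream gains into $v_k$ converge to (7). Leaf $\ell_k$ is at distance $1$ from $v_k$, and its distance from every other node tends to infinity. Hence all upstream gains converge to those in (a).

Only upstream gains enter (1). Since $\Gamma$ is 1-Lipschitz and $Eu_i\le1$, the rate $r_k$ changes by at most the sum of the absolute changes in these gains, for every schedule. A sufficiently large $\rho$ gives the claim. ∎

## IV. Lower Bound to the Worst-Case Rate

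### A. A Greedy Schedule

In the following algorithm, all relays use the same duty cycle. Each chooses when to listen using only the power that it receives from upstream.

---

**Algorithm 1**

1. Take an optimal pair $(p,A)$ satisfying (6). Start with one slot, and let the source use the constant level $U_1=pA$.
2. For $k=2,\dots,D-1$:
   - Sort the slots in decreasing order of $V_k$.
   - Let relay $k$ listen in the first slots, up to total probability $1-p$, splitting one slot if necessary.
   - In the remaining slots, let it transmit with $U_k=A$.

---

**Theorem 2.** On every $D$-node channel with $R^{\rm f}=\Gamma(S)$, Algorithm 1 produces a schedule with at most $D-1$ slots and $\min_kr_k\ge\Phi_\beta(S)$. Given $(p,A)$, it uses $O(D^3)$ arithmetic operations. Consequently, over all channels of all sizes,

$$\inf\{R^{\rm h}:R^{\rm f}=\Gamma(S)\}=\Phi_\beta(S). \tag{15}$$

### B. Proof of Theorem 2

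An uneven input lets a relay choose good slots, but it also costs rate through the concavity of $\Gamma$. The next lemma shows that, under (6), the first effect compensates for the second.

**Lemma 3.** Let $0<p<1$, $q=1-p$, $A>0$ and $B=pA$, and suppose that $p\Gamma(A)\ge q\Gamma(B)$. Let $V\in[0,A]$ have mean $B$. Let $L$ be the indicator of an event of probability $q$ on which $V$ takes its largest values. Then $E[L\Gamma(V)]\ge q\Gamma(B)$.

*Proof.* Choose $z\in[0,A]$ such that $V\ge z$ when $L=1$ and $V\le z$ when $L=0$. Then

$$E[L\Gamma(V)]=q\Gamma(z)+E\big(\Gamma(V)-\Gamma(z)\big)^+ .$$

If $z\ge B$, we are done. Otherwise, define $\sigma(x)=(\Gamma(x)-\Gamma(z))/(x-z)$ for $x>z$. By concavity, $(\Gamma(V)-\Gamma(z))^+\ge\sigma(A)(V-z)$, so

$$E[L\Gamma(V)]\ge q\Gamma(z)+\sigma(A)(B-z).$$

It therefore suffices to prove $\sigma(A)\ge q\,\sigma(B)$.

The function $K(t)=\ln\frac{e^t-1}{t}=\ln\int_0^1e^{st}\,ds$ is convex, and

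$$\ln\sigma(x)=-\Gamma(z)-K\big(\Gamma(x)-\Gamma(z)\big).$$

The increment of a convex function over an interval does not decrease when the interval moves to the right. Hence

$$\begin{aligned}\ln\frac{\sigma(B)}{\sigma(A)}&=K\big(\Gamma(A)-\Gamma(z)\big)-K\big(\Gamma(B)-\Gamma(z)\big)\\&\le K(\Gamma(A))-K(\Gamma(B))=\ln\frac{\Gamma(B)}{p\,\Gamma(A)}\le\ln\frac1q .\qquad∎\end{aligned}$$

*Proof of Theorem 2.* Every node $i<D$ has $0\le U_i\le A\le M$ and $EU_i=pA\le S$, so the power constraints hold.

Let $S_k=\sum_{i<k}\gamma_{i,k}\ge S$. The variable $V=(S/S_k)V_k$ is a convex combination of $U_1,\dots,U_{k-1}$. So it lies in $[0,A]$ and has mean $pA$. It also satisfies $V\le V_k$ and orders the slots as $V_k$ does. Lemma 3 and (6) give $r_k\ge\Phi_\beta(S)$ for each relay. The destination listens in all slots, so the same bound holds for it.

Each relay adds at most one slot, and splitting a slot leaves the earlier rates unchanged. Each relay needs $O(D^2)$ operations to evaluate and sort $V_k$. Finally, Theorem 1(a) with $n\to\infty$ gives the matching upper bound in (15). ∎

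## V. Relay Selection and Other Coding Schemes

### A. Optimizing the Relay Subset and the Decoding Order

In Theorem 1, all leaves but the last are useless to the destination, and a designer would switch them off. We now show that this freedom does not improve the worst case.

A *route* is a sequence of distinct nodes that starts at the source and ends at the destination. Its DF rates are given by (1) and (2) after deleting the other nodes and renumbering. Let $\hat R^{\rm h}$ and $\hat R^{\rm f}$ be the maxima of these rates over all routes.

**Theorem 3.** Let $S>0$ and $\beta\in[1,\infty]$. Every channel with $\hat R^{\rm f}=\Gamma(S)$ has $\hat R^{\rm h}\ge\Phi_\beta(S)$. For every $n\ge2$, there is an $S$-regular channel with at most $8n$ nodes for which

$$\hat R^{\rm f}=\Gamma(S),\qquad \hat R^{\rm h}\le\Phi_\beta(S)+2S/\sqrt n .$$

The construction depends on which constraints are active in (5).

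**Lemma 4.** At least one of the following holds.

- (I) $\Phi_\beta(S)=\max_{0\le y\le S}F(y)$.
- (II) $\Phi_\beta(S)=\Lambda(S)$.
- (III) $M<\infty$, and $\Phi_\beta(S)=p\Gamma(M)=(1-p)\Gamma(pM)$ for some $p\in(4/11,1/2)$.

The proof is in Appendix B.

*Proof of Theorem 3.* For the first claim, apply Theorem 2 to the best full-duplex route. Every $S$-regular channel has $\hat R^{\rm f}=\Gamma(S)$, since the full route achieves this rate and the gains into the destination sum to $S$.

For each channel below, consider a route and a schedule with rate $R>\Phi_\beta(S)$. Call the nodes on the route *active*, and give every other node $L=1$ and $U=0$. The channel is feed-forward, so the SNR that an active node $k$ collects along the route is at most $V_k$. Hence every active node other than the source satisfies

$$E[L_k\Gamma(V_k)]\ge R. \tag{16}$$

In particular, a node that hears only inactive nodes is inactive.

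*Case (I).* Use the chain without leaves, extended by a destination $v_{n+1}$ with gains (7). Suppose that $v_k$ is inactive, and let $j>k$ be the least index with $v_j$ active. By (8), $V_j=(1-\epsilon)^{j-k}V_k\le V_k$. Therefore

$$E[L_k\Gamma(V_k)]=E\,\Gamma(V_k)\ge E[L_j\Gamma(V_j)]\ge R.$$

So (9) holds for all chain relays, active or not. The first part of Lemma 2 gives the bound.

*Cases (II) and (III).* A *gate* with input nodes $a,b$ consists of six new nodes $a_1,a_2,b_1,b_2,g,o$, in this order:

- $a_1$ hears only $a$, and $a_2$ hears only $a_1$, both with gain $S$;
- $b_1$ hears only $b$, and $b_2$ hears only $b_1$, both with gain $S$;
- $g$ hears $a_1,a_2,b_1,b_2$, each with gain $S/4$;
- the output $o$ hears only $g$, with gain $S$.

We claim that if $o$ is active, then both inputs are active.

Suppose that $o$ is active and, by symmetry, that $a$ is not. Then $g$ is active, $a_1$ and $a_2$ are inactive, and $V_g=(U_{b_1}+U_{b_2})/4$.

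In case (II), let $y=S$ and $p=\pi(S)$. In case (III), take $p$ from Lemma 4 and let $y=pM$. In both cases, with $q=1-p>1/2$,

$$\Phi_\beta(S)=p\,\Gamma(y/p)=q\,\Gamma(y).$$

If $g$ transmitted with probability at most $p$, then $EU_g\le y$, by the average constraint in case (II) and the peak constraint in case (III). By (3), $o$ would receive at most $p\Gamma(y/p)<R$, contrary to (16). So $EL_g\le q$.

We next show that

$$E[L_gV_g]\le qy. \tag{17}$$

In case (II), this holds because $EV_g\le S/2\le qS$.

In case (III), let $J=\{U_{b_1}>0,\ U_{b_2}>0\}$. If $\Pr(J)>0$, then $b_1$ and $b_2$ are active. By (16), each of the events

$$\{L_{b_1}=1\}\quad\text{and}\quad\{L_{b_2}=1,\ U_{b_1}>0\}$$

then has probability at least $R/\Gamma(M)>p$. These two events and $J$ are pairwise disjoint. So $\Pr(J)\le1-2p$, which also holds if $\Pr(J)=0$. Since $V_g\le\frac M4(1+\mathbf 1_J)$,

$$E[L_gV_g]\le\frac M4(q+1-2p)=\frac M4(2-3p)\le Mpq=qy .$$

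The last inequality is $4p^2-7p+2\le0$. It holds at $p=4/11$ and at $p=1/2$, and hence between them. This proves (17).

By (3) and (17), $E[L_g\Gamma(V_g)]\le q\Gamma(y)<R$. This contradicts (16) and proves the claim.

Now take the chain with its leaves and put $o_1=\ell_1$. For $k=2,\dots,n$, append a gate with inputs $o_{k-1},\ell_k$ and output $o_k$. Let $o_n$ be the destination. The resulting channel is $S$-regular and has $8n-5$ nodes.

The destination is active, so by the claim all leaves are active, and therefore so are all chain relays. Thus (16) gives both (9) and (10), and Lemma 2 completes the proof. ∎

### B. Capacity When All Nodes Decode

Let $C^{\rm h}$ be the supremum of the rates at which all of the nodes $2,\dots,D$ can decode the source message reliably, using any half-duplex code with a fixed transmit/listen pattern. Let $C^{\rm f}$ be the full-duplex counterpart.

**Theorem 4.** Every feed-forward channel has $C^{\rm h}=R^{\rm h}$ and $C^{\rm f}=R^{\rm f}$. Hence, over feed-forward channels,

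$$\inf\{C^{\rm h}:C^{\rm f}=\Gamma(S)\}=\Phi_\beta(S).$$

*Proof.* DF gives achievability. The converse is the standard single-receiver bound.

Consider a code of length $m$ and rate $R$ with message $W$. It defines a schedule with $m$ equally likely slots and $u_i(t)=E|X_i[t]|^2/P_i$. The phases at time $t$ are uniform and independent of the inputs at that time, so cross terms vanish. Since the channel is feed-forward, $E|Y_k[t]|^2=N_k(1+V_k(t))$ whenever node $k$ listens.

Let $\Theta_k[t]$ be the phases seen by node $k$, and let $h$ denote differential entropy. The current phases and noise are independent of $W$, the past and the current inputs. The chain rule therefore gives

$$I(W;Y_k^m,\Theta_k^m)\le\sum_{t:\,L_k(t)=1}\big(h(Y_k[t])-h(Z_k[t])\big)\le m\,r_k .$$

By Fano's inequality, $R\le\min_kr_k+o(1)\le R^{\rm h}+o(1)$. In full duplex, the same argument and Jensen's inequality give $R\le R^{\rm f}+o(1)$. The last assertion follows from Theorems 1(a) and 2. ∎

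**Remark 1.** The same bound at $k=D$ shows that every $S$-regular channel has full-duplex capacity $\Gamma(S)$ even when only the destination must decode. So the channels in Theorems 1(a) and 3 are ones on which full-duplex DF is optimal.

## VI. Closed Forms and Numerical Values

The proofs for this section are in Appendix C. Let $\xi>0$ be the solution of $(1+\xi)e^\xi=1+S$. Let $S_0\approx5.59$, or about $7.5$ dB, be the unique value of $S$ for which

$$\frac{1-e^{-\xi}}{\xi}\Big(1+\frac{\Gamma(\xi)}{\xi}\Big)=1. \tag{18}$$

**Corollary 1.** Under average power constraints, $\Phi_\infty(S)=\Lambda(S)$. Under per-symbol constraints,

$$\Phi_1(S)=\begin{cases}\xi^2e^\xi/S,&S\le S_0,\\ p\,\Gamma(S),&S>S_0,\end{cases}$$

where $p\in(0,1)$ is the unique solution of $p\Gamma(S)=(1-p)\Gamma(pS)$. For $\beta=1$ and $S\le S_0$, the channel in Theorem 3 can be taken to be rSNR-degraded.

**Corollary 2.** Fix $\beta$ and let $c=\min\{\beta,2\}$. Then

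$$\lim_{S\to0}\frac{\Phi_\beta(S)}{\Gamma(S)}=\begin{cases}\beta/4,&\beta\le2,\\1-1/\beta,&\beta\ge2,\end{cases}$$

and

$$\Phi_\beta(S)=\tfrac12\Gamma(S)+\tfrac14\ln(c^2/2)+o(1)\qquad(S\to\infty).$$

The supremum of $R^{\rm f}/R^{\rm h}$ over all channels with $R^{\rm f}>0$ is $4/c$.

At high SNR, the worst case is thus a quarter of a bit below half the full-duplex rate for $\beta=1$, and a quarter of a bit above it for $\beta\ge2$. The table gives the worst-case fraction $\Phi_\beta(S)/\Gamma(S)$, rounded to two decimals.

| $S$ | $\to0$ | $0.1$ | $1$ | $10$ | $100$ | $1000$ | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\beta=1$ | $1/4$ | 0.26 | 0.29 | 0.40 | 0.45 | 0.47 | $1/2$ |
| $\beta=\infty$ | $1$ | 0.83 | 0.67 | 0.57 | 0.54 | 0.53 | $1/2$ |

## VII. Reflections

We have found the best guarantee that fixed scheduling can give for half-duplex DF in terms of the full-duplex DF rate. The algorithms of [1] remain useful on a particular network, where the optimal schedule may do much better. In the worst case, they cannot improve on a single pass with a common duty cycle, even when combined with power control, relay selection and reordering.

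Two questions remain open. First, for $\beta=1$ we have determined the worst case within the rSNR-degraded class only for $S\le S_0$, since the leaves used above that threshold violate the degradedness condition. Second, when only the destination must decode, our half-duplex upper bounds apply to DF alone. Partial decoding or compression may give a better guarantee there. Schedules that carry information or adapt to the received signals also lie outside our model.

## Appendix A: Proof of Lemma 1

Let $G(x)=\Gamma(x)-x/(1+x)$. Then $G'(x)=x/(1+x)^2$, and $G$ is an increasing bijection of $[0,\infty)$. Put

$$p=\pi(\bar y),\qquad A=\bar y/p,\qquad \mu=\Gamma(\bar y)/G(A).$$

Define $x=x(y)$ by $\mu G(x)=\Gamma(y)$, and let

$$\psi(y)=\frac{\mu}{1+x(y)} .$$

This function is continuous and decreasing, with values in $(0,\mu]$.

*Part (a).* The tangent to $\Gamma$ at $x=x(y)$ gives

$$\mu\Gamma(u)\le\mu\Gamma(x)+\mu\,\frac{u-x}{1+x}=\Gamma(y)+u\psi(y),$$

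with equality at $u=x(y)$.

*Part (c).* We have $x(\bar y)=A$, so $A\psi(\bar y)=\mu\Gamma(A)-\Gamma(\bar y)$. Therefore

$$\Psi(\bar y)=(1-p)\Gamma(\bar y)+\mu p\,\Gamma(A)=(1+\mu)\Lambda(\bar y).$$

*Part (b).* For $y>0$,

$$x'=\frac{(1+x)^2}{\mu x(1+y)},\qquad \psi'=-\frac1{x(1+y)},\qquad \psi''=\frac1{(1+y)^2}\Big(\frac1x+\frac{(1+x)^2}{\mu x^3}\Big).$$

Substituting these into $\Psi''=\Gamma''+2\psi'+y\psi''$ and using $1/\mu=G(x)/\Gamma(y)$, we obtain

$$(1+y)^2\,\Psi''(y)=-\frac{x+y+2}{x}+\frac{y\,(1+x)^2G(x)}{x^3\,\Gamma(y)} .$$

Moreover,

$$(1+x)^2G(x)=x(x+2)\Gamma(x)+\Gamma(x)-x(1+x)\le x(x+2)\Gamma(x).$$

So $\Psi''(y)\le0$ follows once we show

$$(x+2)\frac{\Gamma(x)}{x}\le(x+y+2)\frac{\Gamma(y)}{y}. \tag{19}$$

If $y\le x$, then $\Gamma(x)/x\le\Gamma(y)/y$, which gives (19).

If $y\ge x$, note that $(z+2)\Gamma(z)/z=t\coth(t/2)$ with $t=\Gamma(z)$. This increases with $t$, because $\sinh t>t$. So the left side of (19) is at most $(y+2)\Gamma(y)/y$, and (19) holds again.

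Since $\Psi$ is continuous at $0$, it is concave on $[0,\infty)$. ∎

## Appendix B: Proof of Lemma 4

Write $\Phi=\Phi_\beta(S)$, and let $y>0$ attain the maximum in (5). Assume that (I) and (II) both fail.

Since (I) fails, there is $y'\in[0,S]$ with $F(y')>\Phi$. As $F(y)\ge\Phi$, concavity gives $F((1-t)y+ty')>\Phi$ for $0<t\le1$. If $\Lambda(y)>\Phi$, a small $t$ would contradict (5). Hence $\Lambda(y)=\Phi$, and $y<S$ because (II) fails.

On $(y,S]$ we have $\Lambda>\Phi$, and therefore $F\le\Phi$. It follows that $F(y)=\Phi$ and $F'(y)\le0$. In particular, $M<\infty$. The equality $F(y)=\Lambda(y)$ means that $p=y/M$ equals $\pi(y)$. So

$$p<1/2,\qquad \Phi=p\,\Gamma(M)=(1-p)\,\Gamma(pM).$$

It remains to show that $p>4/11$, that is, $\nu=(1-p)/p<7/4$. Let $z=(M-y)/(1+y)>0$. The condition $F'(y)\le0$ reads $\Gamma(y)\ge z$. Since $\Gamma(M)=\Gamma(y)+\Gamma(z)$ and $\Gamma(M)=\nu\Gamma(y)$,

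$$\Gamma(z)=(\nu-1)\Gamma(y)\ge(\nu-1)z. \tag{20}$$

Since $M-y=\nu y$, we also have

$$z=\nu\big(1-e^{-\Gamma(y)}\big)\ge\nu(1-e^{-z}). \tag{21}$$

Suppose that $\nu\ge7/4$. The function $z/(1-e^{-z})$ is increasing, and its value at $1$ is $e/(e-1)<7/4$. So (21) forces $z>1$. Then (20) gives $\nu-1\le\Gamma(z)/z<\ln2<3/4$, a contradiction. ∎

## Appendix C: Proofs of the Corollaries

*Proof of Corollary 1.* For $\beta=\infty$, we have $F=\Gamma\ge\Lambda$, so (5) equals $\Lambda(S)$.

Let $\beta=1$. The unique maximizer of $F$ satisfies $(S-y)/(1+y)=\Gamma(y)$. Hence

$$y=e^\xi-1,\qquad S-y=\xi e^\xi,\qquad F(y)=\xi^2e^\xi/S .$$

Case (I) holds exactly when $\Lambda(y)\ge F(y)$ at this point. This is equivalent to $\pi(y)\le y/S$, and so to $y\Gamma(S)\ge(S-y)\Gamma(y)$. Since $\Gamma(S)=\xi+\Gamma(\xi)$, the last inequality says that the left side of (18) is at least $1$.

Both factors in (18) are positive and strictly decreasing, and their product falls from $2$ to $0$. So $S_0$ is well defined, and case (I) holds exactly for $S\le S_0$. The channel used in that case is the chain (7) without leaves, which is rSNR-degraded.

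Case (II) is impossible for $\beta=1$, because $F(S)=0$ and $\Lambda$ is strictly increasing. So case (III) holds for $S>S_0$. The root $p$ is unique because $(1-p)\Gamma(pS)/p$ is strictly decreasing. ∎

*Proof of Corollary 2.* Both terms in (4) are nondecreasing in $A$, so we may take $A=S\min\{\beta,1/p\}$. The choice $p=1/2$ gives

$$\Phi_\beta(S)\ge\tfrac12\Gamma(cS/2)\ge\tfrac c4\,\Gamma(S). \tag{22}$$

The minimum in (4) is at most $(1-p)\min\{\beta p,1\}S$. For fixed $p\in(0,1)$, it is asymptotic to this value as $S\to0$. So the low-SNR limit is $\sup_{0<p<1}(1-p)\min\{\beta p,1\}$, which has the stated value.

Now let $S\to\infty$. The two terms in (4) are at most $p\Gamma(S)+1$ and $(1-p)\Gamma(S)$, respectively. By the first inequality in (22), every optimal $p$ tends to $1/2$. Whenever $p\to1/2$, the sum of the two terms is

$$\Gamma(S)+\tfrac12\ln(c^2/2)+o(1).$$

Their minimum is at most half of this sum. Their difference is continuous in $p$ and equals $(2p-1)\ln S+O(1)$ uniformly on $[1/4,3/4]$. So it vanishes at some $p$ that tends to $1/2$, and there the minimum equals half of the sum. This proves the expansion.

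Finally, (15) and (22) give $R^{\rm f}/R^{\rm h}\le4/c$. By (15), this value is approached as $S\to0$ when $\beta\le2$, and as $S\to\infty$ when $\beta\ge2$. ∎
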